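# A short proof of the limit theorem for ranks based on randomized lift-interdirections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hudecová and Šiman (2022) showed that the ranks of randomized lift-interdirections approximate the Mahalanobis ranks and lead to a signed-rank statistic with a chi-square null limit. This article gives a short self-contained proof of both facts. The setting is that of the original proof: a fixed dimension, an elliptical density centered at the origin, continuous scores satisfying a moment condition of order $2+\delta$, and ranks that form a permutation, which is ensured here by breaking ties at random. One reflection symmetry reduces the error of the whole statistic to two of its terms, and these need only converge in probability. As a by-product, the numbers of sampled hyperplanes may tend to infinity arbitrarily slowly. An example shows that the chi-square limit can fail if ties are left unbroken.

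*Keywords:* Multivariate rank, Lift-interdirection, Interdirection, Signed-rank test, Reflection symmetry, Ties

## 1. Introduction

Vector observations can be ranked in many ways, for example coordinate by coordinate (Puri and Sen, 1971), spatially (Möttönen and Oja, 1995), or by measure transportation (Hallin et al., 2021). For elliptical data, one can also count separating hyperplanes. Such counts estimate angles (Randles, 1989) and order the observations by their distance from the center (Oja and Paindaveine, 2005). They thus provide versions of the signed-rank tests of Peters and Randles (1990) and Hallin and Paindaveine (2002) that need no estimate of scatter.

Using all the hyperplanes is expensive. Hudecová et al. (2020) therefore sampled them, and Hudecová and Šiman (2022) further replaced the symmetrization of each hyperplane with a single random choice of signs. The main theorem of the latter paper, its Proposition 2, says that the resulting ranks are consistent and that the one-sample statistic keeps its chi-square limit. Related ranks were later used in portmanteau tests (Hudecová and Šiman, 2024).

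The only proof of that theorem known to the present author is the original one. It splits the error of the statistic into an angular part and a rank part, and it handles the latter through three auxiliary vector statistics. It also imports a mean-square approximation of rank statistics from Hallin and Paindaveine (2002), a monotonicity result from Oja and Paindaveine (2005), and results based on incomplete U-statistics from Hudecová et al. (2020).

This article does not split the error. The off-diagonal terms of the *entire* error are already orthogonal, because an observation can be reflected together with its random signs without moving any hyperplane. The auxiliary statistics and the approximation theory of rank statistics then become unnecessary. What remains is consistency for two observations, which is proved directly. The only limit theorems needed are the law of large numbers, the central limit theorem, and the moment criterion for convergence in mean. The proof also covers more designs: the numbers of sampled hyperplanes must tend to infinity, but they need not outgrow the sample size.

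Several ingredients are inherited. The comparison with a statistic built from the true directions, and the link between angles and separation probabilities, go back to Randles (1989). Orthogonality through sign changes is used for separate parts of the error by Hudecová and Šiman (2022, Lemma 1), following Hallin and Paindaveine (2002), and the moment bound for the scores comes from the same sources. The population lift-interdirection and its use for comparing ranks are due to Oja and Paindaveine (2005). Bounding a variance by counting overlapping index sets is classical (Hoeffding, 1948; Blom, 1976).

As in the original proof, the dimension is fixed, the distribution is elliptical and centered at the origin, and the ranks entering the statistic form a permutation. The centering (for the consistency of ranks) and the permutation property are tacit in the original statement, and neither can simply be dropped.

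Section 2 fixes the notation, Section 3 states the results, Section 4 discusses centering and ties, and Section 5 concludes. The proofs are in Appendix A.

## 2. Definitions and notation

Fix $p\ge2$. Let $X_1,X_2,\dots$ be independent vectors in $\mathbb R^p$ with a common density proportional to $f(\sqrt{x'\Sigma^{-1}x})$, where $\Sigma$ is positive definite. The sample consists of the first $n$ of them. No smoothness, positivity or moment condition is imposed on $f\ge0$. Put
$$
d_i=\|\Sigma^{-1/2}X_i\|,\qquad U_i=\Sigma^{-1/2}X_i/d_i,\qquad V_i=F(d_i),
$$
where $F$ is the continuous distribution function of $d_1$. Then $U_i$ is uniform on the unit sphere, $V_i$ is uniform on $(0,1)$, and the two are independent. The Mahalanobis rank $R_i^M$ is the rank of $d_i$ among $d_1,\dots,d_n$.

For a hyperplane $H=\{x:h(x)=0\}$ with $h$ affine, define
$$
\sigma(H;y,z)=\frac{1-\operatorname{sign}h(y)\,\operatorname{sign}h(z)}{2}.
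$$
This equals $1$ if $H$ strictly separates $y$ from $z$, $1/2$ if $H$ contains one of them, and $0$ otherwise.

The design sets $\mathcal Q_C$ and $\mathcal Q_L$ are lists of subsets of $\{1,\dots,n\}$ with $p-1$ and $p$ elements, respectively. Each member $q$ almost surely determines a hyperplane $H_q$:

- for $q\in\mathcal Q_C$, it passes through the origin and the points $X_k$, $k\in q$;
- for $q\in\mathcal Q_L$, it passes through the points $s_{q,k}X_k$, $k\in q$, where the $s_{q,k}$ are random signs.

The normalized interdirections and randomized lift-interdirections are
$$
a_{ij}=\frac{\pi}{|\mathcal Q_C|}\sum_{q\in\mathcal Q_C}\sigma(H_q;X_i,X_j)\quad(i\ne j),\qquad
L_i=\frac1{|\mathcal Q_L|}\sum_{q\in\mathcal Q_L}\sigma(H_q;X_i,-X_i),
$$
with $a_{ii}=0$. Let $\widehat R_i$ be the rank of $L_i$ among $L_1,\dots,L_n$. Unless stated otherwise, ties are broken by a uniformly random ordering of the indices, independent of everything else.

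For a score function $K$ with $\kappa=\int_0^1K^2(u)\,du>0$, the test statistic and its unobservable counterpart are
$$
S=\frac p{n\kappa}\sum_{i,j=1}^nK\Big(\frac{\widehat R_i}{n+1}\Big)K\Big(\frac{\widehat R_j}{n+1}\Big)\cos a_{ij},\qquad
S^0=\frac p{n\kappa}\Big\|\sum_{i=1}^nK(V_i)U_i\Big\|^2 .
$$

**Assumption A.** *Each design set either lists all subsets of the relevant size or is sampled from them uniformly, with or without replacement. The sizes $|\mathcal Q_C|$ and $|\mathcal Q_L|$ are deterministic and tend to infinity with $n$. The signs are independent and uniform on $\{-1,1\}$. The sample, the two design sets and the signs are mutually independent.*

If a subset is drawn twice, its signs may be either reused or drawn afresh.

**Assumption B.** *The function $K:(0,1)\to\mathbb R$ is continuous and, for some $\delta>0$,*
$$
b_n:=\frac1n\sum_{i=1}^n\Big|K\Big(\frac i{n+1}\Big)\Big|^{2+\delta}\longrightarrow b:=\int_0^1|K(u)|^{2+\delta}\,du<\infty .
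$$

## 3. Theory

Proposition 1 recalls the theorem to be proved. It is not used in any argument below.

**Proposition 1** (Hudecová and Šiman, 2022, Proposition 2). *Consider the centered elliptical model of Section 2 under Assumption A. Suppose also that each design set $\mathcal Q$ is either complete or satisfies $|\mathcal Q|/n\to\infty$. Then $(\widehat R_i-R_i^M)/(n+1)=o_P(1)$ for each $i$. If Assumption B holds too, then $S\xrightarrow{\mathcal D}\chi_p^2$.*

It is contained in the following statement, which has no condition on $|\mathcal Q|/n$.

**Proposition 2.** *Consider the centered elliptical model of Section 2 under Assumption A, and let $n\to\infty$.*

1. *$\mathrm E|\widehat R_i-R_i^M|/(n+1)\to0$ uniformly in $i$. This claim does not involve $\mathcal Q_C$, and it holds however tied observations are ranked between their minimal and maximal ranks.*
2. *If Assumption B holds and ties are broken at random, then $\mathrm E|S-S^0|\to0$ and $S\xrightarrow{\mathcal D}\chi^2_p$.*

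The proof, given in Appendix A, rests on one transformation. The *$k$th reflection* replaces $X_k$ with $-X_k$ and every sign $s_{q,k}$ with $-s_{q,k}$, and it leaves all other observations and random choices alone. It preserves their joint distribution and fixes every hyperplane $H_q$.

The designs, signs and tie-breaking have the same distribution under every hypothesis. Hence $S=S^0+o_P(1)$ also holds under any contiguous sequence of alternatives. Hudecová and Šiman (2022, Proposition 3) obtain local power and optimality by combining this representation with results of Hallin and Paindaveine (2002). That deduction is unaffected and is not repeated here.

## 4. Centering and ties

This section explains the two conventions mentioned in the Introduction. It is not needed for the proof of Proposition 2.

The original claim on ranks is printed for a general center $\theta$, while its proof takes $\theta=0$. It must be read as a claim about $X_i-\theta$. Indeed, take uncentered $N(\theta,I_p)$ data with $\theta\neq0$. The first reflection preserves $\widehat R_1$ and changes the joint distribution by a density that does not depend on $n$. Convergence in probability of $\widehat R_1/(n+1)$ to $F(\|X_1-\theta\|)$ would therefore force $\|X_1-\theta\|=\|X_1+\theta\|$ almost surely, which is false.

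Ties can occur because the $L_i$ are discrete. The original proof of consistency uses the maximal ranks $\#\{j:L_j\le L_i\}$, and Claim 1 covers them. The original proof of the chi-square limit takes $(\widehat R_1,\widehat R_2)$ to be uniform on pairs of distinct ranks (see its Lemma 1(2)), and random tie-breaking guarantees this. Breaking ties by index works equally well, since relabeling shows that it gives the same distribution of $(S,S^0)$.

Tie-breaking enters the present proof only through the moment bound (A.3). For bounded $K$, Claim 2 therefore also holds with minimal, maximal or mid-ranks. For unbounded $K$, it can fail with maximal ranks, even under the original design conditions.

**Proposition 3.** *Let $p=2$, $\Sigma=I_2$, $\mathrm P(d_1>r)=r^{-1/2}$ for $r\ge1$, and $K(u)=(1-u)^{-1/3}$, which satisfies Assumption B with $\delta=1/2$. Let Assumption A hold with $\mathcal Q_C$ complete and with $\mathcal Q_L$ consisting of $\lceil n\log\log n\rceil$ draws with replacement. If $S$ is computed from the maximal ranks, then it is not bounded in probability.*

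## 5. Concluding remarks

The proof shows why no rate of convergence is needed for the estimated angles and ranks. By symmetry, the off-diagonal errors are exactly orthogonal, however strongly they depend on each other.

For fixed dimension, the $n|\mathcal Q_L|$ comparisons of points with hyperplanes needed for ranking may thus grow only slightly faster than $n$, whereas the original condition makes them grow faster than $n^2$. This is an asymptotic statement. It does not prescribe design sizes for small samples, and it does not cover dimensions growing with $n$.

## Appendix A. Proofs and auxiliary results

**Proof of Proposition 2.** An invertible linear map of the data changes neither $a_{ij}$ nor $L_i$, so assume $\Sigma=I_p$. The distribution of the whole construction is invariant under relabeling of the observations. This is called exchangeability below.

*Claim 1.* Lemma 1, stated and proved below, gives
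$$
(L_1-L_2)(d_1-d_2)\xrightarrow{P}\big(\ell(d_1)-\ell(d_2)\big)(d_1-d_2).
$$
By the same lemma, the limit is almost surely positive, because $F(d_1)\ne F(d_2)$ almost surely. An index $j\ne i$ contributes at most $1$ to $|\widehat R_i-R_i^M|$, and it contributes nothing if $(L_i-L_j)(d_i-d_j)>0$. By exchangeability,
$$
\frac{\mathrm E|\widehat R_i-R_i^M|}{n+1}\le\mathrm P\big((L_1-L_2)(d_1-d_2)\le0\big)\to0. \tag{A.1}
$$

*Claim 2.* Put $D_i=K(\widehat R_i/(n+1))$ and
$$
W_{ij}=D_iD_j\cos a_{ij}-K(V_i)K(V_j)\,U_i'U_j,\qquad\text{so that}\qquad S-S^0=\frac p{n\kappa}\sum_{i,j=1}^nW_{ij}.
$$

The $k$th reflection fixes all the hyperplanes and all the pairs $\{X_i,-X_i\}$, and hence all the $D_i$ and $V_i$. It turns $U_k$ into $-U_k$. For $j\ne k$, it turns $a_{kj}$ into $\pi-a_{kj}$, because $\sigma(H;-y,z)=1-\sigma(H;y,z)$ whenever $H$ contains the origin. Thus, for $i<j$, it changes the sign of $W_{ij}$ if $k\in\{i,j\}$ and fixes $W_{ij}$ otherwise.

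Given two different pairs, reflect an index that belongs to exactly one of them. The product of the two corresponding terms changes sign but keeps its distribution, so its mean is zero. The square-integrable variables $W_{ij}$, $i<j$, are therefore orthogonal. Exchangeability gives $\mathrm E\big(\sum_{i\ne j}W_{ij}\big)^2=2n(n-1)\,\mathrm EW_{12}^2$, and hence
$$
\mathrm E|S-S^0|\le\frac p\kappa\Big(\mathrm E|W_{11}|+\sqrt{2\,\mathrm EW_{12}^2}\Big). \tag{A.2}
$$

For $i=1,2$, the law of large numbers, applied conditionally on $X_i$, gives $R_i^M/(n+1)\to V_i$ almost surely. By (A.1) and the continuity of $K$, $D_i\to K(V_i)$ in probability. Lemma 1 gives $\cos a_{12}\to U_1'U_2$ in probability. Consequently, $W_{11}$ and $W_{12}$ tend to zero in probability.

Since $(\widehat R_1,\dots,\widehat R_n)$ is a uniformly random permutation,
$$
\mathrm E|D_1|^{2+\delta}=b_n,\qquad \mathrm E|D_1D_2|^{2+\delta}\le\frac n{n-1}\,b_n^2 . \tag{A.3}
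$$
The corresponding moments of $K(V_1)$ and $K(V_1)K(V_2)$ are $b$ and $b^2$. Thus $W_{11}$ and $W_{12}^2$ are bounded in $L^{1+\delta/2}$. As they tend to zero in probability, they also tend to zero in $L^1$, and (A.2) yields $\mathrm E|S-S^0|\to0$.

Finally, the vectors $K(V_i)U_i$ are independent and identically distributed, with mean zero and covariance matrix $(\kappa/p)I_p$. The central limit theorem gives $S^0\xrightarrow{\mathcal D}\chi_p^2$, and the same limit follows for $S$. □

**Lemma 1.** *Let $\Sigma=I_p$ and let Assumption A hold. Let $H$ be the hyperplane through $p$ independent copies $Y_1,\dots,Y_p$ of $X_1$. Let $\ell(r)$ be the probability that $H$ strictly separates $re_1$ from $-re_1$, where $e_1,\dots,e_p$ is the standard basis.*

*(1) If $F(r_1)<F(r_2)$, where $r_1,r_2>0$, then $\ell(r_1)<\ell(r_2)$.*

*(2) In probability, $a_{12}\to\alpha:=\arccos(U_1'U_2)$ and $L_i\to\ell(d_i)$ for $i=1,2$.*

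**Proof.** (1) Almost surely, $H=\{x:Z'x=1\}$, where $Z$ is the unique solution of $Y_k'Z=1$, $k=1,\dots,p$. Hence $\ell(r)=\mathrm P(T<r)$ for the absolute intercept $T=1/|Z'e_1|$.

Choose $r\in(r_1,r_2)$ in the support of $d_1$. By sphericity, the configuration $(re_1,\dots,re_p)$ lies in the support of $(Y_1,\dots,Y_p)$. At this configuration, $T$ is continuous and equals $r$. Therefore
$$
\ell(r_2)-\ell(r_1)\ge\mathrm P(r_1<T<r_2)>0 .
$$

(2) Each of $a_{12}/\pi$, $L_1$ and $L_2$ is an average of terms $\xi_1,\dots,\xi_m\in[0,1]$ indexed by the draws $q_1,\dots,q_m$ of a design set. A complete design is regarded as an exhaustive sample without replacement. Let $\mu$ stand for $\alpha/\pi$, $\ell(d_1)$ and $\ell(d_2)$, respectively.

Condition on the design and on $X_1,X_2$. If $q_t$ avoids $\{1,2\}$, then $H_{q_t}$ has a rotation-invariant distribution and almost surely misses $\pm X_1$ and $\pm X_2$. It follows that $\xi_t$ has conditional mean $\mu$:

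- For $a_{12}/\pi$, the hyperplane cuts the plane spanned by $X_1,X_2$ in a uniformly distributed line through the origin. This line separates the two points with probability $\alpha/\pi$.
- For $L_i$, the hyperplane is distributed as $H$, since the signs do not alter the distribution of the observations. Rotating $X_i$ to $d_ie_1$ gives the mean $\ell(d_i)$.

If $q_s$, $q_t$ and $\{1,2\}$ are pairwise disjoint, then $\xi_s$ and $\xi_t$ are also conditionally independent, so $(\xi_s-\mu)(\xi_t-\mu)$ has conditional mean zero. In every other case, this product is at most $1$.

A draw meets $\{1,2\}$ with probability at most $2p/n$. Two independent draws meet each other with probability at most $p^2/n$, and conditioning them to be different only lowers this probability. Separating the terms with $s=t$ now gives
$$
\mathrm E\Big(\frac1m\sum_{t=1}^m\xi_t-\mu\Big)^2\le\frac1m+\frac{p^2+4p}n\to0 .\qquad\square
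$$

This completes the proof of Propositions 1 and 2. The rest of the appendix concerns only the example of Section 4.

**Proof of Proposition 3.** Put $m=|\mathcal Q_L|$ and keep the notation of Lemma 1 and its proof. The distance $\rho=1/\|Z\|$ of $H$ from the origin is at most $\min(\|Y_1\|,\|Y_2\|)$, so $\mathrm P(\rho>r)\le1/r$. By rotation invariance, $T=\rho/|\cos\phi|$ with $\phi$ uniform and independent of $\rho$. Hence $\mathrm ET^{9/10}<\infty$ and $1-\ell(r)=O(r^{-9/10})$.

Call an index $i$ remote if $d_i>n^{6/5}$ and $i$ belongs to no member of $\mathcal Q_L$. The number $N$ of remote indices has mean
$$
\nu=n^{2/5}(1-2/n)^m=n^{2/5-o(1)} .
$$
One draw avoids two given indices with probability $(n-2)(n-3)/(n(n-1))\le(1-2/n)^2$. The indicators of remoteness are thus negatively correlated, so $\operatorname{var}N\le\nu$ and $N/\nu\to1$ in probability.

Given that $i$ is remote, the probability of $L_i<1$ is at most $m\,(1-\ell(n^{6/5}))=O(mn^{-27/25})\to0$. By Markov's inequality, only $o_P(\nu)$ remote indices have $L_i<1$. With probability tending to one, at least $\nu/2$ indices therefore have $L_i=1$ and maximal rank $n$. The diagonal part $\Delta$ of $S$ then satisfies
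$$
\Delta\ge\frac{\nu\,(n+1)^{2/3}}{n\kappa}=n^{1/15-o(1)}\to\infty .
$$

Write $S=\sum_{i,j}A_{ij}$, where $A_{ij}$ is its $(i,j)$ term. Maximal ranks are invariant under the reflections. Hence $(S,\Delta)$ is distributed as $(G,\Delta)$, where $G=\sum_{i,j}\varepsilon_i\varepsilon_jA_{ij}$ with new independent uniform signs $\varepsilon_i$. Taking expectations over these signs only, $\mathrm E_\varepsilon G^2\ge(\mathrm E_\varepsilon G)^2=\Delta^2$.

Bonami's lemma states that every polynomial $G$ of degree at most two in independent uniform signs satisfies $\mathrm E_\varepsilon G^4\le81(\mathrm E_\varepsilon G^2)^2$ (O'Donnell, 2014, Section 9.1). The Paley–Zygmund inequality then gives
$$
\mathrm P_\varepsilon\Big(G^2\ge\tfrac14\mathrm E_\varepsilon G^2\Big)\ge\frac9{16}\,\frac{(\mathrm E_\varepsilon G^2)^2}{\mathrm E_\varepsilon G^4}\ge\frac1{144}.
$$
Thus $\mathrm P(|S|\ge\Delta/2)\ge1/144$, while $\Delta\to\infty$ in probability. □
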